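\documentclass[12pt]{article}
\usepackage[a4paper,margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\numberwithin{equation}{section}
\newcommand{\bbE}{{\mathbb E}}
\newcommand{\bbP}{{\mathbb P}}
\newcommand{\bbR}{{\mathbb R}}
\newcommand{\perm}{{\rm perm}}
\newcommand{\rot}{{\rm rot}}

\begin{document}

\title{Moment Tensor Potentials: a short proof of completeness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Moment tensor potentials express the energy of an atom through contractions of
the moments of its neighborhood. They are systematically improvable because,
by a theorem of Shapeev, these contractions span all polynomials invariant
under permutations, rotations, and reflections.

This note proves the theorem in about a page, with no invariant theory and no
induction. We average a polynomial over a Gaussian matrix and over all ways of
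resampling the atoms. The result is always a combination of contractions, and
the sign of a single coefficient shows that this averaging is invertible on
invariant polynomials.
\end{abstract}

\section{Introduction}

Large molecular simulations replace quantum mechanics by a fitted interatomic
potential. If the potential is a linear combination of basis functions, then
these functions should have the symmetries of the energy, be cheap to evaluate,
and be complete. The Moment Tensor Potentials (MTP) of Shapeev \cite{Shapeev}
have the first two properties by construction. The third is the main result of
that work, \cite[Theorem 3.1]{Shapeev}.

The original proof treats the two kinds of symmetry separately. Rotations and
reflections are handled by quoting the First Fundamental Theorem (FFT) for the
orthogonal group, which says that an invariant polynomial of several vectors is
a polynomial of their scalar products. Four lemmas and a proposition then
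expand the basis functions and handle permutations by induction on the number
of atoms. This second part is an instance of the classical argument that power
sums generate the multisymmetric polynomials (see, e.g., \cite{GRW}), and it
can be written briefly. The depth lies in the FFT, whose standard proofs use
the Capelli identity \cite{Weyl}, Weyl's polarization theorem (see the recent
account \cite{DFK}), or a reduction to the invariant theory of the general
linear group \cite[Appendix I]{ABP}.

The later completeness proofs for contractions that we know of keep this
dependence. Maennel, Unke, and M\"uller \cite[Theorem 4]{MUM} give a direct
reduction to the FFT for functions that are already written through sums over
atoms. Bujack et al.\ \cite{Bujack} apply the tensor form of the FFT to
polynomials of the moments; see also \cite[Appendix A]{KMW}, and \cite{KMT} for
a description of contractions by graphs. Another approach, the atomic cluster
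expansion \cite{Drautz,ACE}, obtains a different complete family from spherical
harmonics and the representation theory of the rotation group.

In this note we prove Shapeev's theorem, for every dimension and every number
of atoms, by one argument that covers both symmetries. Instead of averaging
over orthogonal matrices and permutations, we average over \emph{all} matrices,
with a Gaussian weight, and over \emph{all} maps of the set of atoms to itself.
This average is easy to compute. It does not fix the invariant polynomials, but
it annihilates none of them except zero, and in finite dimension that is
enough. The only tools are Gram--Schmidt orthogonalization and the formula for
Gaussian moments. The FFT is not used, and in fact follows from the same
argument.

The individual ingredients are not new. The sum over all maps is, up to a
factor, the bootstrap average, whose action on polynomials of moments is
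studied in \cite{Schaefer}. Counting the atoms in a monomial comes from the
power sum argument above. An arbitrary matrix is substituted into an orthogonal
invariant in \cite{ABP}, and Gaussian matrices stand in for random orthogonal
ones in \cite{KMW}. Triangular factorization of a Gaussian matrix goes back to
Bartlett \cite{Bartlett}, and it is combined with leading monomials in the
theory of zonal polynomials \cite[Chapter 7]{Muirhead}. Finally, Munthe-Kaas,
Verdier, and Vilmart \cite{MVV} deduce the Gaussian moment formula from the
FFT, which is the direction opposite to ours. What we have not seen elsewhere
is the use of these ingredients to prove completeness, namely Step 2 below.

The note is organized as follows. Section \ref{sec:IP} fixes the notation and
the symmetries. Section \ref{sec:MTP} defines the basis functions, and then
states and proves the theorem. Section \ref{sec:variants} records three
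by-products of the proof. The approximation error estimate for a tight-binding
model \cite[Theorem 3.2]{Shapeev} is an independent result that we do not
revisit.

\section{Interatomic Potentials}\label{sec:IP}

Fix $n,d\geq1$ and write $[n]:=\{1,\ldots,n\}$. An atomic neighborhood is a
tuple $u=(u_1,\ldots,u_n)$ of vectors in $\bbR^d$, with coordinates $u_{i,a}$,
$i\in[n]$, $a\in[d]$. For a $d\times d$ matrix $G$ and a tuple
$\gamma\in[n]^n$, in which repetitions are allowed, we put
\[
Gu:=(Gu_1,\ldots,Gu_n),
\qquad
u_\gamma:=(u_{\gamma_1},\ldots,u_{\gamma_n}).
\]
A potential is a function $V(u)$ with the following symmetries.
\begin{description}
\item[(R1)] $V(u_\sigma)=V(u)$ for every permutation $\sigma$ of $[n]$.
\item[(R2)] $V(Qu)=V(u)$ for every orthogonal matrix $Q\in O(d)$.
\end{description}
Let $\bbP$ be the space of real polynomials in the $u_{i,a}$, and let
$\bbP_\perm$ and $\bbP_\rot$ be the subspaces defined by {\bf(R1)} and
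{\bf(R2)}. We call the elements of $\bbP_\rot\cap\bbP_\perm$ \emph{invariant}.

\section{Moment Tensor Potentials}\label{sec:MTP}

\subsection{Representation with Invariant Polynomials}

\subsubsection*{The moments and the basis polynomials}

Following \cite{Shapeev}, define the moment tensors
\[
M_{\mu,\nu}(u):=\sum_{i=1}^n|u_i|^{2\mu}\,u_i^{\otimes\nu},
\qquad \mu,\nu=0,1,\ldots
\]
Let $\alpha$ be a symmetric $k\times k$ matrix of nonnegative integers, where
$k\leq n$, and let $\alpha_i':=\sum_{j\ne i}\alpha_{ij}$. The scalar
$B_\alpha(u)$ is formed from the $k$ tensors $M_{\alpha_{ii},\alpha_i'}(u)$ by
contracting $\alpha_{ij}$ indices of the $i$-th tensor with $\alpha_{ij}$
indices of the $j$-th, for all $i<j$.

Contraction is linear in each tensor, so we may expand it by choosing one
summand, say that of atom $\gamma_i$, from the $i$-th tensor. This summand
carries the weight $(u_{\gamma_i}\cdot u_{\gamma_i})^{\alpha_{ii}}$, and each
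index contracted between the $i$-th and $j$-th tensors gives a factor
$u_{\gamma_i}\cdot u_{\gamma_j}$. Thus, as in \cite{Shapeev,KMT},
\begin{equation}\label{eq:B}
B_\alpha(u)=\sum_{\gamma\in[n]^k}\ \prod_{1\leq i\leq j\leq k}
(u_{\gamma_i}\cdot u_{\gamma_j})^{\alpha_{ij}}.
\end{equation}
In particular, every $B_\alpha$ is invariant.

\subsubsection*{Representability}

\begin{theorem}[Shapeev]\label{th:main}
Every $p\in\bbP_\rot\cap\bbP_\perm$ is a finite linear combination of the
polynomials $B_\alpha$ with $\alpha$ of size $k\leq n$.
\end{theorem}

The combination need not be unique: by \eqref{eq:B}, appending a zero row and
column to a matrix $\alpha$ of size $k<n$ multiplies $B_\alpha$ by $n$.

\subsection{Proof of Theorem \ref{th:main}}\label{sec:proof}

We use two textbook facts. First, by Gram--Schmidt, an invertible matrix is a
product $QR$, where $Q$ is orthogonal and $R$ is upper triangular with positive
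diagonal. Second, centered jointly Gaussian variables $\xi_1,\ldots,\xi_m$, not
necessarily distinct, satisfy the Isserlis--Wick formula \cite{Isserlis}
\begin{equation}\label{eq:wick}
\bbE[\xi_1\cdots\xi_m]=\sum_{\pi}\prod_{\{s,t\}\in\pi}\bbE[\xi_s\xi_t],
\end{equation}
where $\pi$ runs over the partitions of $[m]$ into pairs. (To see this, compare
the coefficients of $z_1\cdots z_m$ in
$\bbE\exp(\sum_s z_s\xi_s)=\exp(\frac12\sum_{s,t}z_sz_t\bbE[\xi_s\xi_t])$.)

\begin{proof}[Proof of Theorem \ref{th:main}]
Let $G$ be a $d\times d$ matrix with independent standard Gaussian entries, and
define a linear operator $L:\bbP\to\bbP$ by
\[
(Lp)(u):=\sum_{\gamma\in[n]^n}\bbE\,p(Gu_\gamma).
\]
The coefficients of $p(Gu_\gamma)$ are polynomials in $G$, so the expectation
exists and can be taken coefficient by coefficient. We show that $L$ takes
values in the span of the $B_\alpha$ (Step 1) and is injective on invariant
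polynomials (Step 2), and then count dimensions (Step 3). Monomials are written
as $w=u_{i_1,a_1}\cdots u_{i_m,a_m}$, with repeated factors allowed.

\medskip\noindent
{\it Step 1.}
For $x,y\in\bbR^d$ we have $\bbE[(Gx)_a(Gy)_b]=\delta_{ab}\,x\cdot y$.
Hence \eqref{eq:wick} gives
\[
Lw=\sum_\pi\ \sum_{\gamma\in[n]^n}\ \prod_{\{s,t\}\in\pi}
\delta_{a_sa_t}\,\big(u_{\gamma_{i_s}}\cdot u_{\gamma_{i_t}}\big).
\]
By \eqref{eq:B}, the sum over $\gamma$ is either zero or $B_\alpha$, where
$\alpha$ is the $n\times n$ matrix whose entry $\alpha_{ij}$ counts the pairs
$\{s,t\}\in\pi$ with $\{i_s,i_t\}=\{i,j\}$. So $Lp$ is a linear combination of
the $B_\alpha$ for every $p\in\bbP$.

\medskip\noindent
{\it Step 2.}
Define the \emph{height} of a monomial as the number of its distinct atoms
minus the sum of its coordinate indices:
\[
h(w):=\#\{i_1,\ldots,i_m\}-(a_1+\ldots+a_m).
\]
If $R$ is upper triangular with positive diagonal, then
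\begin{equation}\label{eq:triangular}
w(Ru_\gamma)=\sum_{b_1\geq a_1,\,\ldots,\,b_m\geq a_m}\
\prod_{s=1}^m R_{a_sb_s}\,u_{\gamma_{i_s},b_s}.
\end{equation}
Every term on the right has height at most $h(w)$. Equality holds only if
$b_s=a_s$ for all $s$ and $\gamma$ is one-to-one on $\{i_1,\ldots,i_m\}$. In
that case the term is $w$ with its atoms permuted, times the positive number
$\prod_sR_{a_sa_s}$.

Now let $p\ne0$ be invariant. Choose a monomial $w_*$ of greatest height among
those occurring in $p$, and scale $p$ so that $w_*$ has coefficient $1$. Almost
surely $G$ is invertible, so $G=QR$, and {\bf(R2)} gives
\[
p(Gu_\gamma)=p(Ru_\gamma).
\]
Expand the right-hand side by \eqref{eq:triangular}. Since $h(w_*)$ is maximal,
a monomial $w$ of $p$ can produce $w_*$ only in the case of equality. Then $w$
is a permuted copy of $w_*$, so its coefficient in $p$ is $1$ by {\bf(R1)}, and
its contribution is positive. Hence the coefficient of $w_*$ in $p(Gu_\gamma)$
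is nonnegative for every $\gamma$. It is positive for $\gamma=(1,\ldots,n)$,
because then $w_*$ itself contributes. Summing over $\gamma$ and taking the
expectation, we find that $w_*$ has a positive coefficient in $Lp$. Thus
$Lp\neq0$.

\medskip\noindent
{\it Step 3.}
The invariant polynomials of degree at most $D$ form a finite-dimensional
space. The operator $L$ maps this space to itself, since it does not raise the
degree and its values are invariant by Step 1. It is injective there by Step 2,
and therefore surjective. So every invariant $p$ equals $Lq$ for some $q$, and
Step 1 writes it as a linear combination of the $B_\alpha$.
\end{proof}

As an illustration, take $n=2$ and $p=u_1\cdot u_2$, so that
$w_*=u_{1,1}u_{2,1}$. The tuples $\gamma=(1,2)$ and $(2,1)$ each contribute
$\bbE R_{11}^2=d$ to the coefficient of $w_*$ in $Lp$, and the other two tuples
contribute nothing. Indeed, with $r:=|u_1|^2+|u_2|^2=M_{1,0}$ we have
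$Lp=d\,|u_1+u_2|^2=d\,(2p+r)$ and $Lr=4d\,r$, whence
\[
p=L\Big(\frac{p}{2d}-\frac{r}{8d}\Big)
=\tfrac12\,M_{0,1}\cdot M_{0,1}-\tfrac12\,M_{1,0}.
\]

\section{By-products of the Proof}\label{sec:variants}

\subsection{Degree and Body Order}

Suppose that an invariant $p$ has degree at most $D$ and that each of its
monomials involves at most $k$ atoms. Then only the $B_\alpha$ of degree at
most $D$, with $\alpha$ of size at most $k$, are needed. Indeed, $L$ preserves
both restrictions, so Step 3 yields a polynomial $q$ that obeys them and
satisfies $Lq=p$. The $B_\alpha$ that Step 1 produces from $q$ have degree at
most $D$, and their matrices have at most $k$ nonzero rows. Deleting a zero row
and column only divides $B_\alpha$ by $n$.

\subsection{The First Fundamental Theorem}

Keep only the term $\gamma=(1,\ldots,n)$ in $L$, and work in $\bbP_\rot$.
Step 1 then shows that $Lp$ is a polynomial of the scalar products
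$u_i\cdot u_j$. Step 2 no longer needs {\bf(R1)}, because only $w_*$ can produce
$w_*$. Step 3 then says that every element of $\bbP_\rot$ is a polynomial of
the scalar products, which is the FFT for $O(d)$.

\subsection{Multicomponent Systems}

Let atom $i$ have chemical type $\tau_i$, and require {\bf(R1)} only for
permutations that preserve types. Restrict the sum in $L$ to those $\gamma$
with $\tau_{\gamma_i}=\tau_i$ for all $i$. Step 1 now produces contractions in
which the $i$-th moment tensor is summed over the atoms of type $\tau_i$ only.
Steps 2 and 3 are unchanged, since a type-preserving injection defined on some
of the atoms extends to a type-preserving permutation. Hence contractions of at
most $n$ such single-type moments span the invariant polynomials of a
multicomponent neighborhood (compare \cite[Theorem 4]{MUM}).

\section{Conclusion}

We have derived the completeness of the MTP basis from two properties of one
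averaging operator: (1) its values are combinations of the basis polynomials,
and (2) it preserves the sign of a highest coefficient of an invariant
polynomial. These two observations replace both the First Fundamental Theorem
and the induction on the number of atoms. Like the original proof, the argument
gives a spanning set and does not describe the linear relations among the
$B_\alpha$.

\begin{thebibliography}{99}

\bibitem{ABP}
M.~Atiyah, R.~Bott, and V.~K. Patodi.
On the heat equation and the index theorem.
{\em Invent. Math.}, 19:279--330, 1973.

\bibitem{Bartlett}
M.~S. Bartlett.
On the theory of statistical regression.
{\em Proc. Roy. Soc. Edinburgh}, 53:260--283, 1933.

\bibitem{Bujack}
R.~Bujack, T.~Karella, M.~Cerezo, D.~DeSantis, E.~Shinkle, A.~Allen, and
N.~Lubbers.
Completeness and discriminability of tensor-contraction moment invariants.
arXiv:2612.19075, 2026.

\bibitem{DFK}
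L.~Darondeau, M.~Florence, and B.~Kolev.
Weyl's polarization in classical invariant theory: a primer, with worked
examples.
arXiv:2606.24023, 2026.

\bibitem{Drautz}
R.~Drautz.
Atomic cluster expansion for accurate and transferable interatomic potentials.
{\em Phys. Rev. B}, 99:014104, 2019.

\bibitem{ACE}
G.~Dusson, M.~Bachmayr, G.~Cs\'anyi, R.~Drautz, S.~Etter, C.~van der Oord, and
C.~Ortner.
Atomic cluster expansion: completeness, efficiency and stability.
arXiv:1911.03550, 2019.

\bibitem{GRW}
P.~G\"orlach, C.~Riener, and T.~Wei{\ss}er.
Deciding positivity of multisymmetric polynomials.
arXiv:1409.2707, 2014.

\bibitem{Isserlis}
L.~Isserlis.
On a formula for the product-moment coefficient of any order of a normal
frequency distribution in any number of variables.
{\em Biometrika}, 12:134--139, 1918.

\bibitem{KMT}
P.~T. Komiske, E.~M. Metodiev, and J.~Thaler.
Cutting multiparticle correlators down to size.
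arXiv:1911.04491, 2019.

\bibitem{KMW}
D.~Kunisky, C.~Moore, and A.~S. Wein.
Tensor cumulants for statistical inference on invariant distributions.
arXiv:2404.18735, 2024.

\bibitem{MUM}
H.~Maennel, O.~T. Unke, and K.-R. M\"uller.
Complete and efficient covariants for 3D point configurations with application
to learning molecular quantum properties.
arXiv:2409.02730, 2024.

\bibitem{Muirhead}
R.~J. Muirhead.
{\em Aspects of Multivariate Statistical Theory}.
Wiley, 1982.

\bibitem{MVV}
H.~Z. Munthe-Kaas, O.~Verdier, and G.~Vilmart.
A short proof of Isserlis' theorem.
arXiv:2503.01588, 2025.

\bibitem{Schaefer}
F.~Sch\"afer.
M\"obius inversion and the iterated bootstrap.
arXiv:2408.05826, 2024.

\bibitem{Shapeev}
A.~V. Shapeev.
Moment tensor potentials: a class of systematically improvable interatomic
potentials.
{\em Multiscale Model. Simul.}, 14:1153--1173, 2016. arXiv:1512.06054.

\bibitem{Weyl}
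H.~Weyl.
{\em The Classical Groups: Their Invariants and Representations}.
Princeton University Press, 1939.

\end{thebibliography}

\end{document}
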